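# A short proof of the $(1-\frac{1}{2q})$-approximation for max vertex cover in clique-coverable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum vertex cover* problem one chooses $p$ vertices of a graph with nonnegative rational edge weights so as to cover as much weight as possible. Galluccio and Nobili proved that the ratio $1-1/(2q)$ can be achieved in polynomial time when the weighting is a nonnegative combination of cliques with at least $q$ vertices each. We give a short proof of their theorem. From the usual quadratic objective we subtract $1/(2q)$ times the quadratic form of the cut. One identity shows that the difference is concave on these graphs, and rounding its maximizer gives the ratio. The algorithm does not need to know the cliques.

## 1. Introduction

Let $G=(V,E)$ be a graph with nonnegative edge weights and let $p$ be a positive integer. An edge is *covered* by a set of vertices if the set contains one of its ends. The *maximum vertex cover* problem (*MVC*) asks for at most $p$ vertices that cover edges of largest total weight. We call this weight $OPT$. The problem is NP-hard, and an algorithm has *ratio* $\rho$ if it always covers weight at least $\rho\, OPT$.

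In 1999 Ageev and Sviridenko [1] obtained the ratio $3/4$ by applying their *pipage* rounding to a linear relaxation. In 2004 Galluccio and Nobili [7, Theorem 4.6] obtained $1-1/(2q)$ for weightings that decompose into cliques of size at least $q$. They strengthen the relaxation with clique inequalities and compute its piecewise linear objective. They then bound the value of the rounding through an extension of the Motzkin–Straus theorem [13], and estimate the quotient of the two functions by cases.

Among later results, Manurangsi [12] derived the ratio $0.92$ for all graphs from the semidefinite algorithm of Raghavendra and Tan [14]. This supersedes [7] only for small $q$. Barman, Fawzi and Fermé [2] analysed linear programming and pipage rounding for general concave coverage functions.

The closest recent work is that of Rezazadeh [15]. Let $A$ and $D$ be the weighted adjacency and degree matrices. A special case of his Theorem 2.1 gives the ratio $(2+\tau)/(2+2\tau)-\varepsilon$, under any matroid constraint, when $\tau\in[0,1]$ and $A+\tau D$ is positive semidefinite. Clique decompositions are known to give eigenvalue bounds of this kind (see [3]). Here, for $q\ge2$, one may take $\tau=1/(q-1)$, which yields $1-1/(2q)-\varepsilon$. His algorithm smooths and approximately maximizes the minimum of two relaxations, one piecewise linear and one quadratic. Two lemmas then compare this minimum with the true objective at fractional points.

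Both [7] and [15] maximize an upper bound on the objective and must estimate its excess over the whole unit cube. In this paper we maximize a lower bound, which is a single quadratic polynomial. Its deficit matters only at an optimal $0$–$1$ point, where the estimate is just that a cut edge is a covered edge. We obtain the exact ratio of [7] without clique inequalities, the Motzkin–Straus theorem, piecewise linear functions or a case analysis.

The ingredients have precedents. On a clique of size exactly $q$, our polynomial is the lower bound $\phi_Q$ that occurs in the analysis of [7]; for $q=2$ it is the arithmetic–geometric mean bound of Goemans and Williamson [8]. It is also a positive combination of the quadratic relaxation of [15] and the linear part of the objective, and the squares that we subtract occur as a remainder in [15, Lemma 3.1]. Convexifying a $0$–$1$ quadratic program goes back to Hammer and Rubin [9]. Optimizing directly the value delivered by a rounding is the theme of Dughmi, Roughgarden and Yan [4]. Our contribution is to write the lower bound without reference to the cliques and to use it as the objective.

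The proof occupies Sections 2–4. Its only external tool is the polynomial solvability of convex quadratic programs, which takes the place of linear programming in [7]. Section 5, which is not needed for the theorem, shows that an elementary iteration can replace this tool.

## 2. The pipage technique

Let $n=|V|$, let $w_{ij}\ge 0$ be the rational weight of the edge $ij$, and let $e_i$ be the unit vector of the vertex $i$. Adding a vertex never decreases the covered weight, so we may assume that $p\le n$ and that exactly $p$ vertices are to be chosen. Put

$$
\mathcal P=\Big\{x\in[0,1]^V:\ \sum_{i\in V}x_i=p\Big\},\qquad F(x)=\sum_{ij\in E}w_{ij}(x_i+x_j-x_ix_j).
$$

At the incidence vector of a set, $F$ is the weight covered by that set. We fix a $0$–$1$ vector $x^*\in\mathcal P$ with $F(x^*)=OPT$.

The following lemma is due to Ageev and Sviridenko [1]. We include its proof.

**Lemma 2.1.** *From a rational $x\in\mathcal P$ one can compute in polynomial time a $0$–$1$ vector $\tilde x\in\mathcal P$ with $F(\tilde x)\ge F(x)$.*

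*Proof.* Since $p$ is an integer, a nonintegral $x\in\mathcal P$ has two fractional components $x_i$ and $x_j$. The function $t\mapsto F(x+t(e_i-e_j))$ is convex, because it has degree at most two and the coefficient of $t^2$ is $w_{ij}$ (zero if $ij\notin E$). Hence $F$ is at least $F(x)$ at one end of the segment in which this line meets $\mathcal P$. Move to that end. The number of fractional components decreases, and any common denominator of the components is preserved. After at most $n$ moves the vector is integral. ∎

## 3. A quadratic formulation

For a positive integer $q$, define

$$
C(x)=\sum_{ij\in E}w_{ij}(x_i-x_j)^2,\qquad H(x)=F(x)-\frac{1}{2q}\,C(x),
$$

and consider the program

$$
\max\{H(x):\ x\in\mathcal P\}.\tag{1}
$$

**Proposition 3.1.** *For every $x$ we have $F(x)\ge H(x)$. For every $0$–$1$ vector $x$ we have $H(x)\ge(1-\frac1{2q})F(x)$.*

*Proof.* The first inequality holds because $C(x)\ge0$. If $x$ is the incidence vector of a set, then $C(x)$ is the weight of the edges with exactly one end in the set. These edges are covered, so $C(x)\le F(x)$. ∎

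To solve (1) we use the classical theorem of Kozlov, Tarasov and Khachiyan [11].

**Theorem 3.2.** *Given a concave quadratic polynomial with rational coefficients and a nonempty polytope described by rational linear inequalities, an exact rational maximizer of the polynomial over the polytope can be computed in polynomial time.*

## 4. Clique-coverable graphs

Following [7], we say that a family $\mathcal Q$ of cliques of $G$ *covers* $(G,w)$ if there are numbers $c_Q\ge0$, $Q\in\mathcal Q$, such that

$$
w_{ij}=\sum_{Q\in\mathcal Q:\ ij\in E(Q)}c_Q\qquad\text{for all } ij\in E.\tag{2}
$$

The main proof uses this hypothesis only in the next lemma, which is a form of the standard eigenvalue bound mentioned in the introduction.

**Lemma 4.1.** *If $(G,w)$ is covered by cliques of size at least $q$, then $H$ is concave.*

*Proof.* The function $H$ is a linear function minus the quadratic form

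$$
B(x)=\sum_{ij\in E}w_{ij}\Big(x_ix_j+\frac{(x_i-x_j)^2}{2q}\Big),
$$

so it suffices to show that $B(x)\ge0$ for every real vector $x$. For a clique $Q$ of size $r\ge q$,

$$
\sum_{ij\in E(Q)}\Big(x_ix_j+\frac{(x_i-x_j)^2}{2q}\Big)\ \ge\ \sum_{ij\in E(Q)}\Big(x_ix_j+\frac{(x_i-x_j)^2}{2r}\Big)\ =\ \frac{r-1}{2r}\Big(\sum_{i\in Q}x_i\Big)^2\ \ge\ 0 .
$$

The equality holds because, on both sides, each $x_i^2$ has coefficient $(r-1)/(2r)$ and each $x_ix_j$ has coefficient $(r-1)/r$. Multiplying by $c_Q$ and summing over $\mathcal Q$ gives $B(x)\ge0$, by (2). ∎

The theorem of Galluccio and Nobili now follows.

**Theorem 4.2.** *There is a deterministic polynomial-time algorithm which, given $G$, $w$, $p$ and $q$ such that $(G,w)$ is covered by cliques of size at least $q$, finds at most $p$ vertices covering weight at least $(1-\frac1{2q})\,OPT$.*

*Proof.* By Lemma 4.1 and Theorem 3.2 we can compute an optimal solution $\bar x$ of (1). Round it to $\tilde x$ by Lemma 2.1. Then Proposition 3.1 and the optimality of $\bar x$ give

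$$
F(\tilde x)\ \ge\ F(\bar x)\ \ge\ H(\bar x)\ \ge\ H(x^*)\ \ge\ \Big(1-\frac1{2q}\Big)OPT.\qquad ∎
$$

We add two remarks. First, the algorithm never reads $\mathcal Q$, whereas the linear program of [7] is built from it. Even $q$ can be omitted from the input: try every $q\le n$ for which $B$ is positive semidefinite, and keep the best output.

Second, the analysis of [7] also bounds the output in terms of the value $f^*$ of their linear program, and this bound is retained. Their value is $f^*=\max_{x\in\mathcal P}\sum_Q c_QL_Q(x)$. Here $L_Q$ counts the covered edges of $Q$ at $0$–$1$ points and is affine on each polytope

$$
\Big\{x\in[0,1]^Q:\ k\le\sum_{i\in Q}x_i\le k+1\Big\},\qquad k=0,\dots,|Q|-1 .
$$

Let $H_Q$ be the function $H$ of the clique $Q$ alone, with unit weights. On each of these polytopes $H_Q-(1-\frac1{2q})L_Q$ is concave, by Lemma 4.1. The vertices are $0$–$1$ vectors, so by Proposition 3.1 this function is nonnegative at the vertices, and hence throughout. Since $H=\sum_Qc_QH_Q$, we get $F(\tilde x)\ge H(\bar x)\ge(1-\frac1{2q})f^*$.

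## 5. An elementary implementation

In this section we prove Theorem 4.2 without Theorem 3.2. We maximize approximately by the method of Frank and Wolfe [6], with its standard analysis (see [10]); a method of this type is also used in [15]. To absorb the error we guess one vertex of the optimum, a familiar device (see, for example, [5]).

Let $(G,w)$ be covered by cliques of size at least $q$. We may assume $q\le n$, since otherwise $w=0$. We may also assume $p\ge3$, since otherwise all solutions can be enumerated. For $v\in V$ put

$$
H_v(x)=F(x)-\frac1{2q}\,C(x-e_v).
$$

As before, $F\ge H_v$, and $H_v$ is an affine function minus $B$. Thus, for all $x$ and $u$,

$$
H_v(x+u)=H_v(x)+\nabla H_v(x)^Tu-B(u).\tag{3}
$$

**Lemma 5.1.** *Under these assumptions, some vertex $v$ satisfies $H_v(x^*)\ge\big(1-\frac1{2q}+\frac1{2pq}\big)OPT$.*

*Proof.* Let $X$ be the set with incidence vector $x^*$, and consider $\sum_{v\in X}C(x^*-e_v)$. An edge is counted $p-1$ times if it has exactly one end in $X$, twice if it has both ends in $X$, and otherwise not at all. As $p\ge3$, the sum is at most $(p-1)OPT$. Hence $C(x^*-e_v)\le(1-1/p)OPT$ for some $v\in X$. ∎

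For a fixed $v$, start from any $0$–$1$ vector $x^0\in\mathcal P$. Given $x^k$, let $y^k\in\mathcal P$ be a $0$–$1$ vector selecting $p$ largest components of $\nabla H_v(x^k)$, and put

$$
x^{k+1}=x^k+\frac{2}{k+2}\,(y^k-x^k)\ \in\ \mathcal P .
$$

**Lemma 5.2.** *Under the same assumptions, $H_v(x^N)\ge H_v(x^*)-8\,OPT/(N+1)$ for every $v$ and every $N\ge1$.*

*Proof.* Let $x,y\in\mathcal P$ and $u=y-x$. We use, in order, $q\ge 1$, then $u_i^2\le x_i+y_i$, then $(a+b)/2\le a+b-ab$ for $a,b\in[0,1]$, and finally Lemma 2.1:

$$
B(u)\le\sum_{ij\in E}w_{ij}\frac{u_i^2+u_j^2}{2}\le\sum_{ij\in E}w_{ij}\frac{x_i+x_j+y_i+y_j}{2}\le F(x)+F(y)\le2\,OPT.\tag{4}
$$

Put $\delta_k=H_v(x^*)-H_v(x^k)$. By the choice of $y^k$, and then by (3) and $B\ge0$,

$$
\nabla H_v(x^k)^T(y^k-x^k)\ \ge\ \nabla H_v(x^k)^T(x^*-x^k)\ \ge\ \delta_k .
$$

Applying (3) and (4) to the step from $x^k$ to $x^{k+1}$, we obtain

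$$
\delta_{k+1}\le\frac{k}{k+2}\,\delta_k+\frac{8\,OPT}{(k+2)^2}.
$$

Therefore $(k+1)(k+2)\delta_{k+1}\le k(k+1)\delta_k+8\,OPT$. Summing over $k=0,\dots,N-1$ gives $N(N+1)\delta_N\le8N\,OPT$. ∎

*Second proof of Theorem 4.2.* For each $v\in V$, perform $N=16pq$ steps and round $x^N$ by Lemma 2.1. Return the best of the $n$ results. The vectors $k(k+1)x^k$ are integral, by induction, so all numbers have polynomial length and the running time is polynomial. For the vertex $v$ of Lemma 5.1, the rounded vector $\tilde x$ satisfies

$$
F(\tilde x)\ \ge\ F(x^N)\ \ge\ H_v(x^N)\ \ge\ H_v(x^*)-\frac{OPT}{2pq}\ \ge\ \Big(1-\frac1{2q}\Big)OPT.\qquad ∎
$$
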